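# Distributionally robust combinatorial optimization with bandit feedback: on the value of overlapping observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We establish limits on the out-of-sample performance of Ketkov's three-level distributionally robust model for incomplete data. We work in its bandit setting: decisions are binary with $h$ nonzero components, costs lie in $[0,1]$, the Wasserstein ball is defined by the $l_1$-norm, and only the total costs of past decisions are recorded.

Suppose first that the past decisions are chosen independently of the costs. We prove that some such design makes the model consistent if and only if no two feasible decisions overlap. We then quantify the failure. Consider selecting $h\ge2$ out of $n$ items, with $n$ at least a fixed polynomial in $h/\eta$. For every such design and every sample size, there is a cost distribution with optimal expected cost at most $\eta$ under which, with probability at least $1-\eta$, the model selects a decision of expected cost at least $h-1-\eta$. The components of this distribution may be dependent. The constant $h-1$ is sharp and is already attained by non-overlapping observations. For shortest paths in sufficiently wide layered graphs, the lower bound holds with $h-5$ in place of $h-1$.

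Finally, suppose that the data are collected adaptively and the sample size $K$ is known. For a fixed feasible set, the best uniform convergence rate of the model's optimal value is then $K^{-1/3}$.

**Keywords:** Distributionally robust optimization; Incomplete data; Bandit feedback; Out-of-sample performance; Lower bounds

## 1. Introduction

Data-driven distributionally robust optimization (DRO) replaces an unknown distribution by a set of distributions that agree with a training sample. It is expected to recover the true optimum once the sample is large. We examine this expectation for the problem

$$z^*=\min_{x\in X}\mathbb E_{\mathbb Q^*}\{c^\top x\},\qquad X\subseteq\{0,1\}^n, \tag{1}$$

when the samples of the cost vector $c$ are only partially observed.

Ketkov [9] describes each incomplete sample by a polytope. An adversary picks a point in each polytope and then picks a distribution in a Wasserstein ball around the completed sample. A distinctive feature of this model is that it accepts *bandit feedback*, where a sample is the total cost of one past decision. No asymptotic guarantees are given in [9]. We ask which guarantees are possible if the past decisions, the sample size and the radius are all chosen in the model's favor.

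### 1.1. Related literature

**DRO with complete data.** Mohajerin Esfahani and Kuhn [11] prove asymptotic consistency of Wasserstein DRO. Gao [7] obtains finite-sample guarantees with a radius of order $K^{-1/2}$, up to logarithmic factors, where $K$ is the sample size.

**DRO with incomplete data.** Ren and Bidkhori [14] obtain consistency for finitely supported data that are missing at random, by centering the ambiguity set at a maximum likelihood estimate. Fang et al. [6] obtain rates close to $K^{-1/2}$ under exchangeability and positivity assumptions. Both approaches pool the samples before taking a worst case, as do pessimistic methods for offline bandits [13].

The model of [9] instead takes a worst case for each sample separately. This leads to a mixed-integer reformulation for arbitrary polyhedral data. For bandit feedback, Theorem 3 of [9] gives a closed-form solution when the distinct observed decisions do not overlap. Overlapping observations are studied there numerically.

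**Worst-case completion.** Worst-case bounds for missing outcomes generally do not shrink to the true value; see Manski [10]. Closest to our question, Cabannes et al. [3] show by example that minimizing a worst-case loss over set-valued labels can give an inconsistent predictor. These observations concern a given observation mechanism. They do not exclude that a well-chosen design biases all decisions equally and so preserves their ranking. This does happen for semi-bandit feedback (Theorem 3 below). We know of no earlier lower bound for the model of [9] that holds over all designs.

### 1.2. Our approach and contributions

**Approach.** Under bandit feedback, the model maximizes a function that is convex in the observed costs. Rare cheap samples can therefore outweigh many typical ones. We use such samples to confine the model's choice to a small set of components, and we hide the true optimum elsewhere.

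The confinement rests on a variant of the isolation lemma of Mulmuley et al. [12]; see Beier and Vöcking [2] for continuous weights. We combine it with an exchange argument for item selection, and with the sunflower lemma [5] for paths.

**Contributions.** A design is *passive* if the observed decisions are independent of the costs. Under the assumptions of Section 2, we prove the following.

- With bandit feedback, a consistent passive design exists if and only if the feasible decisions are pairwise disjoint (Theorem 1). This holds in every dimension.
- For selecting $h\ge2$ out of $n$ items, the best worst-case excess cost over all passive designs and sample sizes tends to $h-1$ as $n\to\infty$ (Theorems 2 and 3). The non-overlapping designs of [9] attain this value, so overlaps give no worst-case benefit in this limit. Having no data at all gives at most $h$.
- For shortest paths with $h\ge6$ arcs in sufficiently wide layered graphs, every passive design can lose almost $h-5$ (Theorem 4).
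- Adaptive designs that know $K$ restore consistency, but the optimal value converges uniformly at rate $K^{-1/3}$ and no faster (Theorem 5). The adaptive algorithm used in [9] can leave an arbitrarily large relative loss in the limit (Example 2).

Theorems 2 and 4 use distributions with dependent components, and their dimension thresholds are far above the sizes tested in [9].

Section 2 states the model. Section 3 treats passive designs, and Section 4 treats adaptive ones.

**Notation.** Binary vectors are identified with subsets of $\mathcal A=\{1,\dots,n\}$. We write $D+a$ for $D\cup\{a\}$, $D-a$ for $D\setminus\{a\}$, and $u_+=\max\{u,0\}$. The all-ones vector is $\mathbf 1$, and $\delta_c$ is the point mass at $c$.

## 2. Problem formulation

We make the assumptions of [9, Section 3.3], without its restriction on overlaps.

**A1.** The set $X\subseteq\{0,1\}^n$ contains at least two decisions, and each has exactly $h$ nonzero components.

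**A2.** The support set is $[0,1]^n$. The cost vectors $c^{(1)},\dots,c^{(K)}$ are i.i.d. with distribution $\mathbb Q^*$ and mean $m$.

A *design* is a sequence of observed decisions $y_1,\dots,y_K\in X$, which may be random. Under bandit feedback, the $k$-th sample is recorded as

$$\mathcal S_k=\{c\in[0,1]^n:\ c^\top y_k=c^{(k)\top}y_k\}.$$

Under semi-bandit feedback, $\mathcal S_k$ instead fixes $c_a=c^{(k)}_a$ for each $a\in y_k$. The three-level problem is

$$z_K=\min_{x\in X}\ \max_{\hat c^{(k)}\in\mathcal S_k\ \forall k}\ \max_{\mathbb Q:\,W(\mathbb Q,\widehat{\mathbb Q})\le\varepsilon_K}\mathbb E_{\mathbb Q}\{c^\top x\}. \tag{F}$$

Here $\widehat{\mathbb Q}=\frac1K\sum_k\delta_{\hat c^{(k)}}$, and $W$ is the type-1 Wasserstein distance on $[0,1]^n$ with respect to the $l_1$-norm.

By Lemma 2 of [9], the innermost maximum equals $\min\{\frac1K\sum_k\hat c^{(k)\top}x+\varepsilon_K,\ h\}$. The objective of (F) is therefore

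$$\min\{f(x)+\varepsilon_K,\ h\},\qquad f(x):=\frac1K\sum_{k=1}^K\max_{c\in\mathcal S_k}c^\top x.$$

Let $d(x,y)=h-|x\cap y|$, which is a metric on $X$. Under bandit feedback, the $k$-th maximum equals $\min\{c^{(k)\top}y_k+d(x,y_k),\,h\}$, as noted in [9]. Hence

$$f(x)=h-\frac{G(x)}K,\qquad G(x):=\sum_{k=1}^K\big(|x\cap y_k|-c^{(k)\top}y_k\big)_+. \tag{2}$$

**Definition 1.** The set of *decisions selected by* (F) is $X_K:=\operatorname{argmin}_{x\in X}f(x)$. The *excess cost* of $x$ is $m^\top x-z^*$, and its *relative loss* is $m^\top x/z^*$.

For every radius, $X_K$ is exactly the optimal set of (F) unless the objective of (F) is identically $h$. In that case (F) does not distinguish between decisions, and we break the tie by $f$, as in Theorem 3 of [9]. Thus $X_K$ does not depend on the radius.

## 3. Passively collected data

Feedback is of the bandit type throughout this section, except in Theorem 3(ii).

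### 3.1. General case

We first determine when a passive design can be consistent.

**Theorem 1.** *Let A1 and A2 hold.*

*(i) Suppose that the decisions in $X$ are pairwise disjoint and are observed in cyclic order. Then, for every $\mathbb Q^*$, the probability that all decisions in $X_K$ solve (1) tends to one.*

*(ii) Suppose that two distinct decisions in $X$ overlap. Then, for every sequence of passive designs, one for each $K$, there is a distribution $\mathbb Q^*$ under which (1) has a unique solution $x^\circ$ and*

$$\limsup_{K\to\infty}\Pr\{x^\circ\notin X_K\}>0.$$

*Proof.* In case (i), the law of large numbers gives $G(x)/K\to(h-m^\top x)/|X|$ for each $x\in X$, and the claim follows.

For (ii), let $\mu$ be a probability vector on $X$ and put

$$g(x;\mu,\mathbb Q)=\sum_{y\in X}\mu_y\,\mathbb E_{\mathbb Q}\big(|x\cap y|-c^\top y\big)_+.$$

We first find a distribution $\mathbb Q'$ whose mean is a multiple of $\mathbf 1$ and for which $g(\cdot;\mu,\mathbb Q')$ is not constant on $X$.

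Suppose that no decision in the support of $\mu$ overlaps another decision. Take $\mathbb Q'=\delta_0$. Then $g$ is positive on the support of $\mu$ and vanishes at any decision that overlaps another one.

Otherwise, there are $x,y\in X$ with $\mu_y>0$ and $0<|x\cap y|<h$. No other decision is parallel to $y$, so we can choose $c^0\in(0,1)^n$ such that

$$c^{0\top}y=|x\cap y|,\qquad c^{0\top}y'\notin\mathbb Z\quad\text{for all }y'\in X\setminus\{y\}.$$

Consider $\psi(c)=g(x;\mu,\delta_c)-g(y;\mu,\delta_c)$. Near $c^0$, each term of $\psi$ is affine except $\mu_y(|x\cap y|-c^\top y)_+$. Consequently, for small $\lambda>0$,

$$\psi(c^0+\lambda y)+\psi(c^0-\lambda y)>2\psi(c^0).$$

The two distributions

$$\tfrac12\delta_{c^0}+\tfrac12\delta_{\mathbf 1-c^0}\qquad\text{and}\qquad\tfrac14\delta_{c^0+\lambda y}+\tfrac14\delta_{c^0-\lambda y}+\tfrac12\delta_{\mathbf 1-c^0}$$

have mean $\frac12\mathbf 1$ and give different expectations to $\psi$. One of these expectations is nonzero, and we take the corresponding distribution as $\mathbb Q'$.

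Next, choose a decision $x_\mu$ that does not maximize $g(\cdot;\mu,\mathbb Q')$. Let $\mathbb Q_\mu$ be a mixture of $\mathbb Q'$ with a small positive mass at $\mathbf 1-x_\mu$. Under $\mathbb Q_\mu$, the decision $x_\mu$ is the unique solution of (1). If the added mass is small enough, continuity gives $\beta_\mu>0$ and an open neighborhood of $\mu$ on which

$$\max_{x\in X}g(x;\mu',\mathbb Q_\mu)-g(x_\mu;\mu',\mathbb Q_\mu)\ge\beta_\mu.$$

Finitely many of these neighborhoods, say $M$, cover the simplex. Let $\mu_K$ be the frequency vector of the $K$-th design. For infinitely many $K$, the same neighborhood contains $\mu_K$ with probability at least $1/M$. Let $\mathbb Q^*=\mathbb Q_\mu$ and $x^\circ=x_\mu$ correspond to this neighborhood.

Conditionally on the design, $G(x)/K$ has mean $g(x;\mu_K,\mathbb Q^*)$ and variance at most $h^2/K$. By Chebyshev's inequality, $\Pr\{x^\circ\notin X_K\}\ge1/M-o(1)$ along these $K$. ∎

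The following example shows that the error can be large even for a fully symmetric design and independent costs.

**Example 1.** Select two out of $n$ items, and observe all pairs equally often. Fix $\alpha\in(0,\frac12)$. Two *safe* items cost $\alpha$. Two *risky* items independently cost $0$ with probability $\alpha$, and $1$ otherwise. The other $n-4$ items are *fillers* and cost $1-\alpha$.

Consider the expected contribution to $G(x)$ of one pass through all pairs. A pair $y\ne x$ that contains a filler contributes $\alpha^2$ if it also contains a risky item and meets $x$. Otherwise it contributes zero. The remaining pairs, at most seven, contribute at most $14$ in total.

The risky pair thus collects at least $2(n-4)\alpha^2$, while any other decision collects at most $n\alpha^2+14$. For $n>8+14/\alpha^2$, the model almost surely selects the risky pair for all large $K$. Its expected cost $2(1-\alpha)$ is the largest in $X$, whereas $z^*=2\alpha$.

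### 3.2. The case of the sorting problem

Following [9], the *sorting problem* has $X=\{x\in\{0,1\}^n:\|x\|_1=h\}$. To handle all designs at once, we construct a random family of distributions. The construction and Lemmas 1 and 2 apply to any $X$ satisfying A1 with $h\ge2$.

Fix $\eta\in(0,\frac12)$ and put $\kappa=\eta/(2h^2)$. For $x^*\in X$ and $w\in[0,1]^n$, define two distributions.

- Under $\mathbb Q^{\rm det}$, the cost vector is always $(1-2\kappa)\mathbf 1-(1-2\kappa h)x^*$.
- Under $\mathbb Q^{\rm mix}$, each sample has a *type* $t\in\{0,\dots,h-1\}\cup\{\infty\}$. Each finite type has probability $2\kappa$ and gives $c=(t\mathbf 1+w/2)/h$. Type $\infty$ has the remaining probability $1-\eta/h$ and gives $c=\mathbf 1-x^*$.

Both distributions are supported on $[0,1]^n$, and both satisfy

$$0<z^*\le m^\top x^*\le\eta,\qquad m^\top x\ge h-|x\cap x^*|-\eta\quad\forall x\in X. \tag{3}$$

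We use $\mathbb Q^{\rm det}$ for small samples and $\mathbb Q^{\rm mix}$ for large ones.

Fix a design. Under $\mathbb Q^{\rm mix}$, let $t_k$ be the type of sample $k$, and put $u_k=w^\top y_k/(2h)\in[0,\frac12]$. Then $G=G_0+G_1$, where

$$G_0(x)=\sum_{k:\,t_k<\infty}(|x\cap y_k|-t_k-u_k)_+,\qquad G_1(x)=\sum_{k:\,t_k=\infty}\big(|x^*\cap y_k|-d(x,y_k)\big)_+.$$

For a tolerance $\tau>0$, define

$$Z=\Big\{x\in X:\ G_0(x)\ge\max_{x'\in X}G_0(x')-\tau\Big\}.$$

Neither $G_0$ nor $Z$ depends on $x^*$. The first lemma gives conditions under which a selected decision can have a large overlap with $x^*$ only by belonging to $Z$.

**Lemma 1.** *Let $j\ge1$ be an integer, and let $J$ be the number of indices $k$ with $|x^*\cap y_k|>j$.*

*(i) Under $\mathbb Q^{\rm det}$, if $J=0$, then $|x\cap x^*|\le2j-1$ for all $x\in X_K$.*

*(ii) Under $\mathbb Q^{\rm mix}$, if $hJ\le\tau$, then every $x\in X_K$ with $|x\cap x^*|\ge2j$ belongs to $Z$.*

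*Proof.* We use the inequality

$$|x\cap x^*|\le|x^*\cap y_k|+d(x,y_k). \tag{4}$$

In case (i), the $k$-th term of $G(x)$ is $(\rho_k-d(x,y_k))_+$, where

$$\rho_k=2\kappa h+(1-2\kappa h)|x^*\cap y_k|\in(0,j].$$

Since $G(y_1)>0$, every $x\in X_K$ has a positive term. For that term, $d(x,y_k)\le j-1$, and (4) gives the claim.

In case (ii), let $|x\cap x^*|\ge2j$. If $|x^*\cap y_k|\le j$, then (4) gives $d(x,y_k)\ge j$, so sample $k$ contributes nothing to $G_1(x)$. Hence $G_1(x)\le hJ\le\tau$. If $x$ also maximizes $G$, then $G_0(x)\ge\max G-\tau\ge\max G_0-\tau$. ∎

It remains to show that the decisions in $Z$ use few components. Extend $G_0$ to all subsets $D\subseteq\mathcal A$ by the same formula, and put

$$N_a=|\{k:a\in y_k\}|,\qquad\sigma_a(D)=|\{k:\ a\in y_k,\ |D\cap y_k|>t_k\}|.$$

Both $G_0$ and $\sigma_a$ are nondecreasing under inclusion. Since overlaps and finite types are integers,

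$$G_0(D)=\sum_{k:\,t_k<\infty}(|D\cap y_k|-t_k)_+-\frac1{2h}\sum_{a\in\mathcal A}w_a\sigma_a(D). \tag{5}$$

For $a\notin D$, write $\partial_a(D)=G_0(D+a)-G_0(D)$. A sample with $a\in y_k$ contributes $1$ to this difference if $|D\cap y_k|>t_k$. It contributes $1-u_k\in[\frac12,1]$ if $|D\cap y_k|=t_k$, and zero otherwise. Therefore

$$\tfrac12\big(\sigma_a(D)+\sigma_a(D+a)\big)\le\partial_a(D)\le\sigma_a(D+a)\le N_a. \tag{6}$$

Given a threshold $L>0$, call a component $a$ *frequent* if $N_a\ge L$, and *rare* otherwise. Call it *stable* if

$$\sigma_a(x)-\sigma_a(x')\le\kappa N_a/8\qquad\forall x,x'\in Z.$$

Let $\mathcal E$ be the event that

$$\sigma_a(D+a)\ge\sigma_a(D)+\kappa N_a \tag{7}$$

for every frequent $a$ and every $D\subseteq\mathcal A-a$ with $|D|\le h$. On $\mathcal E$, inequality (6) gives, for the same $a$ and $D$,

$$\partial_a(D)\ge\sigma_a(D)+\kappa N_a/2. \tag{8}$$

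**Lemma 2.** *Let $w$ be uniform on $[0,1]^n$ and independent of the types. Then $\mathcal E$ fails with probability at most $n^{h+1}e^{-\kappa L/4}$. Moreover, each frequent component is unstable with probability at most $2^{10}h\tau/(\kappa^2L)$.*

*Proof.* The difference $\sigma_a(D+a)-\sigma_a(D)$ counts the samples with $a\in y_k$ and $t_k=|D\cap y_k|$. If $a\in y_k\setminus D$, then $|D\cap y_k|\le h-1$. The count is therefore binomial with parameters $N_a$ and $2\kappa$. By the Chernoff bound, (7) fails with probability at most $e^{-\kappa N_a/4}$. There are at most $n^{h+1}$ pairs $(a,D)$, which proves the first claim.

For the second claim, fix the types and all coordinates of $w$ except $s=w_a$. For $s\in\mathbb R$, let $\phi(s)$ be the maximum over $X$ of the right-hand side of (5). This function is convex and piecewise linear, with slopes in $[-N_a/(2h),0]$. For $\lambda>0$, put

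$$\Phi(s)=\phi(s+\lambda)+\phi(s-\lambda)-2\phi(s)\ge0.$$

A kink at which the slope increases by $\gamma$ contributes a triangle of area $\gamma\lambda^2$ to $\Phi$. Hence $\int_{\mathbb R}\Phi\le\lambda^2N_a/(2h)$.

Suppose that $a$ is unstable at $s\in[0,1]$, as witnessed by $x,x'\in Z$. Evaluating $x$ at $s-\lambda$ and $x'$ at $s+\lambda$ gives

$$\Phi(s)\ge\frac{\lambda}{2h}\big(\sigma_a(x)-\sigma_a(x')\big)-2\tau\ge\frac{\lambda\kappa N_a}{16h}-2\tau.$$

Choose $\lambda=64h\tau/(\kappa N_a)$, so that $\Phi(s)\ge2\tau$. The set of such $s$ has measure at most

$$\frac{\lambda^2N_a}{4h\tau}=\frac{2^{10}h\tau}{\kappa^2N_a}.$$

Since $N_a\ge L$, the claim follows. ∎

We can now prove the main result.

**Theorem 2.** *Consider the sorting problem with $h\ge2$, $\eta\in(0,\frac12)$ and $n\ge2^{36}h^{16}\eta^{-8}$. For every $K$ and every passive design, there is a distribution $\mathbb Q^*$ on $[0,1]^n$ such that $0<z^*\le\eta$ and*

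$$\Pr\big\{m^\top x\ge h-1-\eta\ \text{ for all }x\in X_K\big\}\ge1-\eta.$$

*Proof.* Choose $x^*\in X$ and $w\in[0,1]^n$ uniformly, independently of each other, of the types and of the design. We show that, for every fixed design, with probability at least $1-\eta$ all $x\in X_K$ satisfy $|x\cap x^*|\le1$. Averaging then gives a fixed pair $(x^*,w)$ with this property, also for a random design, and (3) completes the proof.

We apply Lemma 1 with $j=1$. A union bound over the pairs in each $y_k$ gives $\mathbb EJ\le Kh^4/(2n^2)$.

If $K<n^{3/2}$, we use $\mathbb Q^{\rm det}$. Then $\Pr\{J>0\}\le h^4/(2\sqrt n)\le\eta$, and Lemma 1(i) applies.

If $K\ge n^{3/2}$, we use $\mathbb Q^{\rm mix}$ with

$$L=\frac{\kappa K}{8n},\qquad\tau=\frac K{n^{3/2}}.$$

The assumption on $n$ implies $\tau\le\kappa L/8$. Let $U$ be the union of all decisions in $Z$. In the first two steps we assume that $\mathcal E$ holds.

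*Step 1: every component of $U$ is frequent.* Suppose that $a\in x\in Z$ and $N_a<L$. Every $y_k$ that omits $a$ contains a component outside $x$. Hence some $b\notin x$ satisfies

$$N_b\ge(K-L)/n\ge K/(2n)\ge L.$$

With $D=x-a$, inequalities (6) and (8) give

$$G_0(D+b)-G_0(x)=\partial_b(D)-\partial_a(D)>\frac{\kappa K}{4n}-L=L>\tau.$$

This contradicts $x\in Z$.

*Step 2: $U$ contains at most $10h/\kappa$ stable components.* Let $B$ be the set of these components. For each $a\in B$, fix a decision $x^a\in Z$ containing $a$. Let $N_{ab}$ be the number of indices $k$ with $a,b\in y_k$.

Take $a,b\in B$ with $b\notin x^a$ and $a\notin x^b$. Put $D=x^a-a$ and $D'=x^b-b$. Removing $b$ affects only the samples that contain it, so (8) gives

$$\partial_a(D')\ge\sigma_a(x^b)-N_{ab}+\kappa N_a/2.$$

By (6) and stability,

$$\partial_a(D)\le\sigma_a(x^a)\le\sigma_a(x^b)+\kappa N_a/8.$$

The same bounds hold with the roles of $a$ and $b$ reversed. Both $D'+a$ and $D+b$ are feasible, and $x^a,x^b\in Z$. Therefore

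$$\begin{aligned}2\tau&\ge G_0(D'+a)+G_0(D+b)-G_0(x^a)-G_0(x^b)\\&=\big(\partial_a(D')-\partial_a(D)\big)+\big(\partial_b(D)-\partial_b(D')\big)\\&\ge\tfrac38\kappa(N_a+N_b)-2N_{ab}.\end{aligned}$$

Since $2\tau\le\kappa(N_a+N_b)/8$, we obtain $N_{ab}\ge\kappa N_a/8$. For a given $a$, at most $8h/\kappa$ components $b$ can satisfy this, because $\sum_{b\ne a}N_{ab}=(h-1)N_a$.

At most $2(h-1)|B|$ ordered pairs of distinct components of $B$ have $b\in x^a$ or $a\in x^b$. Counting all ordered pairs gives

$$|B|(|B|-1)\le2(h-1)|B|+8h|B|/\kappa.$$

Thus $|B|\le10h/\kappa$.

*Step 3: the hidden decision avoids $U$.* By Lemma 1(ii), a selected decision can share two components with $x^*$ only if $hJ>\tau$ or $x^*\cap U\ne\emptyset$. The set $U$ and the event $\mathcal E$ are independent of $x^*$, and each component lies in $x^*$ with probability $h/n$.

By Markov's inequality, Lemma 2 and Steps 1–2, the total probability of these events is at most

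$$\frac{h^5}{2\sqrt n}+n^{h+1}e^{-\kappa^2\sqrt n/32}+\frac{10h^2}{\kappa n}+\frac{2^{13}h^2}{\kappa^3\sqrt n}.$$

The four terms account, in order, for $hJ>\tau$, the failure of $\mathcal E$, the stable components of $U$, and the unstable frequent components.

Since $\sqrt n\ge2^{18}h^8\eta^{-4}$, the first, third and fourth terms are each at most $\eta/4$. For the second term, the same assumption gives $\kappa^2\sqrt n/32\ge4n^{1/4}$. Also $4n^{1/4}\ge(h+2)\ln n$, because $h+2\le2n^{1/16}$ and $\ln n\le2n^{3/16}$. The second term is thus at most $1/n\le\eta/4$. ∎

For $K\ge n^{3/2}$, the family of distributions in this proof does not depend on $K$. Fatou's lemma therefore gives, for any sequence of passive designs, a single $\mathbb Q^*$ under which the event in Theorem 2 has probability at least $1-2\eta$ for infinitely many $K$.

We next show that $h-1$ is the correct constant, and that the type of feedback is essential.

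**Theorem 3.** *In the sorting problem, let $V=\lfloor n/h\rfloor$ divide $K$. Observe each of $V$ pairwise disjoint decisions $K/V$ times, and put $e_K=\sqrt{hn\ln n/(2K)}$. For every $\mathbb Q^*$, the following hold.*

*(i) With bandit feedback, an observed decision of least average cost belongs to $X_K$. Its expected excess cost is at most $h-1+e_K$.*

*(ii) With semi-bandit feedback and $n=Vh$, any choice from $X_K$ has expected excess cost at most $e_K$.*

*Proof.* We use a standard consequence of Hoeffding's lemma. Given $M$ averages, each of $T$ independent variables in $[0,1]$, the largest deviation below the mean has expectation at most $\sqrt{\ln M/(2T)}$.

(i) Membership in $X_K$ is shown in the proof of Theorem 3 of [9]; we include a short argument. For $o,S\in[0,h]$, we have $(o-S)_+\le\frac oh(h-S)$. Summing over the samples, with $v$ ranging over the $V$ observed decisions, gives

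$$G(x)\le\sum_v\frac{|x\cap v|}h\,G(v)\le\max_vG(v).$$

Fewer than $h$ components are unobserved, so some observed decision meets a solution of (1). Its expected cost is at most $z^*+h-1$. Selecting the least average adds at most $h\sqrt{V\ln V/(2K)}\le e_K$ in expectation.

(ii) Let $\hat m_a$ be the average observed cost of component $a$. Then $f(x)=h-(h-\hat m^\top x)/V$, so $X_K$ minimizes $\hat m^\top x$. If $x^\circ$ solves (1), every $x\in X_K$ has excess cost at most

$$h\max_a(m_a-\hat m_a)+(\hat m-m)^\top x^\circ.$$

The expectation of this bound is at most $h\sqrt{V\ln n/(2K)}=e_K$. ∎

Let $\mathcal R(n,h)$ be the infimum of the worst-case expected excess cost under bandit feedback, taken over all sample sizes, passive designs and rules for choosing from $X_K$. Theorems 2 and 3 give

$$\lim_{n\to\infty}\mathcal R(n,h)=h-1\qquad(h\ge2).$$

This loss is caused by the model, since passive bandit data can identify $m$. Observing $n$ linearly independent decisions equally often and solving a linear system estimates $m$ with error $O(K^{-1/2})$.

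### 3.3. The case of the shortest path problem

We now take the layered graph of [9]. It has a source, a destination and $h-1$ intermediate layers of $r$ nodes, with all arcs between consecutive layers. Paths do not admit the exchange used in Step 2 above, so we use sunflowers instead.

A *sunflower* is a family of sets whose pairwise intersections all equal a common *core*. The parts outside the core are its *petals*. Erdős and Rado [5] proved that any family of more than $h!\,s^h$ distinct sets of size $h$ contains a sunflower with $s+1$ members.

**Lemma 3.** *Let $X$ satisfy A1 with $h\ge2$, and put $s=\lceil2h/\kappa\rceil$. On $\mathcal E$, the decisions in $Z$ together contain at most $h\cdot h!\,s^h$ stable frequent components.*

*Proof.* Suppose that there are more. Assign to each such component $a$ a decision $x^a\in Z$ containing it. A decision is assigned to at most $h$ components, so more than $h!\,s^h$ distinct decisions occur. Keep one label $a$ for each, and take a sunflower with $s+1$ members and core $C$.

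The labels are distinct and $s+1>|C|$, so some member $x^a$ has $a\notin C$. By (7),

$$\sigma_a(x^a)\ge\sigma_a(C+a)\ge\sigma_a(C)+\kappa N_a.$$

Each of the $N_a$ observations containing $a$ meets at most $h$ of the other $s$ petals. Hence some other member $x'$ has a petal that meets at most $hN_a/s\le\kappa N_a/2$ of these observations. It follows that $\sigma_a(x')\le\sigma_a(C)+\kappa N_a/2$, which contradicts the stability of $a$. ∎

**Theorem 4.** *For every $h\ge6$ and $\eta\in(0,\frac12)$, there is $r_0$ with the following property. For the shortest path problem with $r\ge r_0$, every $K$ and every passive design, there is a distribution $\mathbb Q^*$ on $[0,1]^n$ such that $0<z^*\le\eta$ and*

$$\Pr\big\{m^\top x\ge h-5-\eta\ \text{ for all }x\in X_K\big\}\ge1-\eta.$$

*Proof.* As in Theorem 2, fix the design and choose $x^*$ and $w$ uniformly. It suffices to show that, with probability $1-O(r^{-1/2})$, all selected paths share at most five arcs with $x^*$. The implied constants depend only on $h$ and $\eta$.

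We apply Lemma 1 with $j=3$. Any four arcs of a path touch at least four intermediate nodes. To see this, fix a fifth arc, and map the arcs before it to their heads and those after it to their tails. Hence $\mathbb EJ\le\binom h4Kr^{-4}$.

If $K<r^3$, we use $\mathbb Q^{\rm det}$. Then $J=0$ with probability $1-O(1/r)$, and Lemma 1(i) applies.

If $K\ge r^3$, we use $\mathbb Q^{\rm mix}$ with $L=\kappa K/(8r^2)$ and $\tau=Kr^{-7/2}$. By Lemma 2 and Markov's inequality, both $\mathcal E$ and $hJ\le\tau$ hold with probability $1-O(r^{-1/2})$.

On $\mathcal E$, no path $x\in Z$ has three consecutive rare arcs. Otherwise, delete three such arcs to obtain a set $D$. The middle position has $r^2$ possible arcs, so one of them, $b$, satisfies $N_b\ge K/r^2\ge L$. Complete $D+b$ to a path $x'$. By (6), (8) and monotonicity,

$$G_0(x')\ge G_0(x)-3L+\frac{\kappa K}{2r^2}=G_0(x)+L.$$

This contradicts $x\in Z$, because $L>\tau$ for large $r$.

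Mark the intermediate endpoints of all frequent arcs that occur in paths of $Z$. There are at most $hr^2$ arcs, so Lemma 2 bounds the expected number of unstable frequent arcs by $O(\sqrt r)$. On $\mathcal E$, Lemma 3 adds only $O(1)$ stable ones. The marks are independent of $x^*$, which visits each intermediate node with probability $1/r$. Thus $x^*$ avoids all marked nodes with probability $1-O(r^{-1/2})$.

On $\mathcal E$, every arc of a path in $Z$, except possibly the first and the last, has a marked endpoint. If $x^*$ avoids the marks, it therefore shares at most two arcs with each path in $Z$. Lemma 1(ii) now excludes any selected path that shares six or more arcs with $x^*$. ∎

## 4. Adaptively collected data

In an *adaptive* design, $y_k$ may depend on $K$, on earlier feedback and on independent randomization. Such a design can concentrate on a single good decision, which removes the obstruction of Section 3. However, it must commit to that decision early. The resulting exponent $1/3$ is familiar from problems with costly exploration [1], and the lower bound below uses the standard two-point method [15].

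**Theorem 5.** *Fix $X$ satisfying A1, assume A2, and consider either bandit or semi-bandit feedback. There are constants $C_1,C_2>0$, depending only on $X$, such that the following hold for all sufficiently large $K$.*

*(i) For every adaptive design and every radius, some $\mathbb Q^*$ gives $\mathbb Ez_K-z^*\ge C_1K^{-1/3}$.*

*(ii) There is an adaptive design such that, for every $\mathbb Q^*$, we have $\mathbb E|z_K-z^*|\le C_2K^{-1/3}+\varepsilon_K$. Under this design, any choice from $X_K$ has expected excess cost at most $C_2K^{-1/3}$.*

*Proof.* Under either type of feedback, $\mathcal S_k$ contains the vector that equals $c^{(k)}$ on $y_k$ and $1$ elsewhere. Hence

$$f(x)\ge m^\top x+\frac1K\sum_{k=1}^K\sum_{a\in x\setminus y_k}(1-m_a)-\|\xi\|_1, \tag{9}$$

where $\xi_a=\frac1K\sum_{k:\,a\in y_k}(c_a^{(k)}-m_a)$. Each $\xi_a$ is an average of martingale differences with variance at most $\frac14$. Thus $\mathbb E\|\xi\|_1\le n/(2\sqrt K)$. Also $z_K\ge\min_Xf$, since $f\le h$.

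(i) Put $s=\lceil K^{2/3}\rceil$ and $\Delta=1/(8\sqrt{sh})$, so that $\Delta\le s/(2K)$. For $v\in X$, let $\mathbb Q_v$ have independent Bernoulli components with mean $\frac12\mathbf 1-\Delta v$. Put $H_v=\frac1s\sum_{k\le s}d(v,y_k)$. Under $\mathbb Q_v$, inequality (9) and the triangle inequality give, for every $x\in X$,

$$f(x)-z^*+\|\xi\|_1\ge\Delta\,d(x,v)+\frac1{2K}\sum_{k\le s}d(x,y_k)\ge\Delta H_v.$$

For distinct $v,v'$, we have $H_v+H_{v'}\ge1$. So, when all costs are independent fair bits, some $v$ satisfies $\Pr\{H_v\ge\frac12\}\ge\frac12$.

The relative entropy of the first $s$ cost vectors under $\mathbb Q_v$, with respect to fair bits, is at most $4sh\Delta^2$. By Pinsker's inequality, their total variation distance is at most $\Delta\sqrt{2sh}<\frac14$. Consequently, $\mathbb EH_v\ge\frac18$ under $\mathbb Q_v$, and

$$\mathbb Ez_K-z^*\ge\frac\Delta8-\frac n{2\sqrt K}.$$

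Since $\Delta$ is of order $K^{-1/3}$, this proves (i).

(ii) Observe each decision $s$ times. In all remaining rounds, observe a decision $\hat v$ of least average cost. Then $\mathbb E\,m^\top\hat v\le z^*+O(s^{-1/2})$, and

$$\mathbb Ef(\hat v)\le\frac{h|X|s}K+\mathbb E\,m^\top\hat v\le z^*+O(K^{-1/3}).$$

By (9), we have $z^*-\|\xi\|_1\le z_K\le f(\hat v)+\varepsilon_K$. We also have $m^\top x\le f(\hat v)+\|\xi\|_1$ for every $x\in X_K$. Both claims follow. ∎

Adaptivity alone is not sufficient. The experiments in [9] generate the design by the CUCB algorithm [4]. In round $k$, it chooses a decision that minimizes the sum of the indices

$$\Big(\hat m_a-\sqrt{3\ln k/(2T_a)}\Big)_+.$$

Here $T_a$ counts the earlier observations of $a$, and $\hat m_a$ is their average. The index is zero if $T_a=0$. Algorithms of this kind spread their plays evenly over tied optima [8], and the next example shows that this can mislead (F).

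**Example 2.** Let $h=5$, and let $X$ consist of the five decisions

$$v=\{a_1,a_2,a_3,a_4,e\},\qquad x^i=\{a_l:l\ne i\}\cup\{b_i,b_i'\},\quad i=1,\dots,4.$$

The costs are deterministic. Component $e$ costs $1$, and every other component costs $\alpha\in(0,\frac1{10})$. Each $x^i$ is optimal with cost $5\alpha$, whereas $v$ costs $1+4\alpha$.

Once $v$ has been played more than $6\ln k$ times, the index of $e$ exceeds $\frac12>5\alpha$. Hence $v$ is played $O(\ln K)$ times.

Let $n_i$ count the plays of $x^i$ before round $k$, and put $I(T)=(\alpha-\sqrt{3\ln k/(2T)})_+$. Up to a term common to all $i$, the total index of $x^i$ is $2I(n_i)-I(k-1-n_i)$. Thus $x^i$ is not played when $n_i>\min_ln_l$ and $n_i>3\ln k/(2\alpha^2)$. It follows that each $x^i$ is played $K/4+O(\ln K)$ times.

We have $d(v,x^i)=2$ and $d(x^i,x^l)=3$ for $i\ne l$. Under bandit feedback, this gives

$$f(v)\to5\alpha+2,\qquad f(x^i)\to5\alpha+\tfrac94.$$

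Under semi-bandit feedback, the limits are $3\alpha+2$ and $(11\alpha+9)/4$. In both cases, $X_K=\{v\}$ for all large $K$. The relative loss $(1+4\alpha)/(5\alpha)$ is unbounded as $\alpha\to0$, although all but $O(\ln K)$ of the observed decisions are optimal.

## 5. Conclusions

With passive bandit data, the three-level model cannot be made consistent once two feasible decisions overlap. For the sorting problem with many items, its best worst-case excess cost tends to $h-1$, which the non-overlapping designs of [9] already attain. Changing the radius or enlarging the sample does not improve this value. An improvement requires richer feedback, an adaptive design, further assumptions on the costs, or a different model, such as one that pools the samples before taking a worst case.

Three questions remain open. First, Example 1 uses independent costs, but we do not know whether the bound $h-1$ holds over all designs under independence. Second, we have not determined the exact constant for layered graphs. Third, the dimension thresholds in Theorems 2 and 4 are not optimized, so the size of the worst-case loss on small instances is unknown.
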